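# Manifold Regularized SIR with an Optimal Time–Accuracy Trade-off under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of globally optimizing manifold regularized sliced inverse regression (SIR). Its objective is a difference of two ratio traces over $k$-dimensional subspaces. Normalize both traces to lie in $[0,k]$, let $\kappa$ be the relative condition number of their denominators, and put $\omega=1-1/\kappa$. One eigendecomposition reaches additive error $\omega k$. We prove two results about smaller errors $\varepsilon k$: 1) a deterministic algorithm reaches them in time $(2\omega/\varepsilon)^{O(k^2)}$, times a polynomial in $\kappa$ and the input length; 2) under the Exponential Time Hypothesis (ETH), the exponent $k^2$ is optimal for every fixed $\kappa>1$ and every fixed $\varepsilon$ below a small absolute multiple of $\omega$. The lower bound holds even for labeled samples with a heat kernel graph. The algorithm rests on a general method for $r$ bounded quadratic equations with a solution in the unit ball. It reaches residual $O(\varepsilon)$ in time $(2/\varepsilon)^{O(r)}$ times a fixed polynomial, in any computable norm whose dual ball has efficiently listable nets.

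## 1 Introduction

Sliced inverse regression [10] seeks a $k$-dimensional projection of $p$ predictors that retains the information about a response. It is computed by one generalized eigendecomposition. Bian and Tao [4] added a graph Laplacian penalty, so that the projection also respects the local geometry of the data, and proved that the matrices in the penalty converge at rate root-n. Their objective contains two ratio traces with different denominators, so it is no longer an eigenvalue problem. They optimize it by conjugate gradients on the Grassmann manifold, with no guarantee of approaching the global maximum.

This leaves open what the regularized estimator costs to compute. The answer could depend on the ambient dimension $p$, the reduced dimension $k$, the accuracy $\varepsilon$, and the mismatch $\omega$ between the denominators. For centered, fully labeled data, $\omega$ vanishes when the graph is regular.

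We show that, apart from factors polynomial in $\kappa$ and the input length, the cost is
$$(\omega/\varepsilon)^{\Theta(k^2)}$$
when $\varepsilon/\omega$ is below a small absolute constant. The upper bound is unconditional, and $p$ enters only through a polynomial of fixed degree. The lower bound assumes ETH. It already applies at one fixed accuracy, and to graphs whose degrees are nearly equal. The upper bound comes from an algorithm for systems of quadratic equations, which may be useful elsewhere.

Several related problems have been studied. For $k=1$ the objective is a sum of two generalized Rayleigh quotients, for which global algorithms exist [19]. Systems of $r$ quadratic equations in $d$ unknowns can be decided exactly in time $d^{O(r)}$, by work of Barvinok [1] and of Grigoriev and Pasechnik [6]. This gives time $p^{O(k^2)}$ for our problem, with the dimension in the base. Nets over the values of the forms are known to handle the convex hull of a quadratic image [16], whereas we need the image itself. Weighted low-rank approximation with two distinct weight columns has an objective of the same shape as ours. For it, Razenshteyn, Song and Woodruff [15] obtain an exponent of order $k^2/\varepsilon$ up to logarithms, with a relative guarantee on the residual that differs from our additive one. NP-hardness is known for arbitrary weights [5] and for general quadratic objectives on the Grassmann manifold [9,17]. Those results do not give an exponent $k^2$ at fixed accuracy.

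Section 2 fixes the problem. Section 3 gives the algorithm for quadratic maps, and Section 4 applies it to regularized SIR. Section 5 proves the lower bound. The lemmas are proved in Section 6, and Section 7 concludes.

## 2 Manifold Regularization for SIR

We write $|x|$ for the Euclidean norm and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_1$ for the Frobenius, operator and nuclear norms. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.1 The Objective

Let $X=[x_1,\dots,x_n]$ contain the predictors. Let $\Sigma$ be their covariance and $\Gamma$ the covariance of the slice means. A kernel $\phi$ gives weights $W_{ij}=\phi(|x_i-x_j|)$, degrees $D_{ii}=\sum_jW_{ij}$ and the Laplacian $L=D-W$. Put $Q=XLX^T/(n(n-1))$ and $S=XDX^T/(n(n-1))$. The method of [4] maximizes
$$J(B)=\operatorname{tr}\big((B^T\Sigma B)^{-1}B^T\Gamma B\big)-\eta\operatorname{tr}\big((B^TSB)^{-1}B^TQB\big)\tag{1}$$
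over $B\in\mathbb R^{p\times k}$ of rank $k$. The value depends only on the span of $B$. We allow any matrices that meet the following normalization.

**Conditions 2.1** *The matrices $\Sigma$ and $S$ are positive definite, $0\preceq\Gamma\preceq\Sigma$, and $0\preceq\eta Q\preceq S$.*

Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}S$, and let $\omega=1-1/\kappa$.

**Remark 2.1** For a sample with nonnegative weights, $\Gamma\preceq\Sigma$ and $Q\preceq2S$. Dividing $J$ by $\max(1,2\eta)$ therefore gives the required inequalities. If the sample is centered and fully labeled, then $\kappa\le\max_iD_{ii}/\min_iD_{ii}$. This is at most $n$ when $0\le\phi\le\phi(0)=1$.

### 2.2 Accuracy and Running Time

We call $B$ *$\varepsilon$-optimal* if $J(B)\ge\max J-\varepsilon k$. Rescaling $S$ and $Q$ together, we may assume $\Sigma\preceq S\preceq\kappa\Sigma$. Replacing $S$ by $\kappa\Sigma$ then lowers the penalty in (1) by an amount in $[0,\omega k]$. Hence one generalized eigendecomposition gives an $\omega$-optimal solution, and we consider only $\varepsilon\le\omega$.

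Inputs are rational, and $N$ denotes the input length, including $\varepsilon$. We describe the algorithms in exact arithmetic, but polynomially many bits suffice. A computed eigendecomposition is exact for a matrix within $2^{-\mathrm{poly}(N)}$ of the given one, and our estimates tolerate such changes without any eigenvalue gap. Convex programs are solved to additive accuracy by the ellipsoid method.

## 3 Approximation of Quadratic Maps

Let $A_1,\dots,A_r$ be symmetric $d\times d$ matrices, and define
$$F(x)=(x^TA_jx)_{j\le r},\qquad \mathcal A(C)=(\operatorname{tr}A_jC)_{j\le r},\qquad A(\lambda)=\sum_j\lambda_jA_j .$$
Residuals are measured in a norm $\|\cdot\|$ on $\mathbb R^r$ with dual norm $\|\cdot\|_*$.

**Conditions 3.1** *We have $\|F(x)\|\le|x|^2$ for all $x$, and the norm can be evaluated in polynomial time. For each $\nu\in(0,1)$ one can list, in time $(2/\nu)^{O(r)}$, a set $\mathcal N_\nu$ of at most $(c_0/\nu)^r$ points that comes within dual distance $\nu$ of every point of the dual unit ball. Here $c_0$ is a constant.*

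The first condition gives, for $C\succeq0$,
$$\|A(\lambda)\|_{op}\le\|\lambda\|_*,\qquad\|\mathcal A(C)\|\le\operatorname{tr}C,\qquad\|F(x)-F(x')\|\le|x-x'|\,|x+x'|.\tag{2}$$

Fix $\varepsilon\in(0,1)$ and let $\mathcal C=\{C:0\preceq C\preceq(\varepsilon/r)I\}$. We relax $F(x)$ to $F(z)+\mathcal A(C)$ with $C\in\mathcal C$. The first lemma shows that this relaxation loses little. It is a variant of the rank reduction of Barvinok [2] and Pataki [13].

**Lemma 3.1** *Given $z$ and $C\in\mathcal C$, one can compute in polynomial time an $x$ with $\|F(x)-F(z)-\mathcal A(C)\|\le\varepsilon$.*

The relaxation is useful because it confines $z$ to one of a few subspaces, whose dimension does not depend on $d$.

**Lemma 3.2** *Suppose that $\|F(x_*)-y\|\le\varepsilon$ for some $|x_*|\le1$. For $\lambda\in\mathcal N_{\varepsilon^2/6}$, let $U_\lambda$ be spanned by eigenvectors for the $\min(d,\lfloor3r/\varepsilon\rfloor)$ smallest eigenvalues of $A(\lambda)$. Then for some such $\lambda$ there are $z\in U_\lambda$ and $C\in\mathcal C$ with $|z|\le2$ and $\|F(z)+\mathcal A(C)-y\|\le4\varepsilon$.*

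A net of the whole subspace would cost exponential time in $r/\varepsilon$. The next lemma covers only its image. Recovering a point from its multipliers is an idea used in [6]. The union bound over multipliers after a random perturbation follows the smoothed analysis in [3].

**Lemma 3.3** *Given a subspace $U$ of dimension at most $3r/\varepsilon$, one can compute deterministically, in time $(2/\varepsilon)^{O(r)}\mathrm{poly}(N)$, a list with the following property. For every $z_*\in U$ with $|z_*|\le2$, some listed $z$ has $\|F(z)-F(z_*)\|\le44\varepsilon$.*

**Theorem 3.1** *Assume Conditions 3.1, and suppose that $\|F(x_*)-y\|\le\varepsilon$ for some $|x_*|\le1$. A deterministic algorithm finds $x$ with $\|F(x)-y\|\le50\varepsilon$ in time $(2/\varepsilon)^{O(r)}\mathrm{poly}(N)$.*

*Proof.* The algorithm has three steps.

- **Choosing a subspace**: compute every $U_\lambda$ of Lemma 3.2.
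- **Covering its image**: apply Lemma 3.3 to each $U_\lambda$.
- **Completing and rounding**: for each listed $z$, minimize the convex function $\|F(z)+\mathcal A(C)-y\|$ over $\mathcal C$ to accuracy $\varepsilon$, and apply Lemma 3.1.

Return the point with the smallest residual. For the right $\lambda$ and $z$, the residual is at most $4\varepsilon+44\varepsilon+\varepsilon+\varepsilon$. There are $(2/\varepsilon)^{O(r)}$ pairs $(\lambda,z)$. ∎

## 4 Optimization on the Grassmann Manifold

The objective (1) depends on $B$ through four symmetric $k\times k$ matrices. We apply Theorem 3.1 to them in the nuclear norm.

**Lemma 4.1** *Under Conditions 2.1, an $\varepsilon$-optimal $B$ can be computed in time $(2/\varepsilon)^{O(k^2)}\sqrt\kappa\,\mathrm{poly}(N)$.*

When $\kappa$ is near one, $J$ is a small perturbation of an eigenvalue problem, and only the perturbation has to be searched.

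**Lemma 4.2** *Assume Conditions 2.1, and let $b=\kappa-1\le1$ and $b^2\le\varepsilon\le b$. An $O(\varepsilon)$-optimal $B$ can be computed in time $(2b/\varepsilon)^{O(k^2)}\mathrm{poly}(N)$.*

**Theorem 4.1** *Under Conditions 2.1, for $0<\varepsilon\le\omega$, a deterministic algorithm computes an $\varepsilon$-optimal $B$ in time*
$$(2\omega/\varepsilon)^{O(k^2)}\sqrt\kappa\;\mathrm{poly}(N).$$

*Proof.* It suffices to obtain an $O(\varepsilon)$-optimal solution, since $\varepsilon$ can first be divided by a constant. If $\kappa\ge2$, then $\omega\ge1/2$ and Lemma 4.1 applies. Otherwise $b=\kappa-1$ lies in $[\omega,2\omega]$. If $\varepsilon<b^2$, then $1/\varepsilon\le(b/\varepsilon)^2$ and Lemma 4.1 again suffices. In the remaining case use Lemma 4.2. ∎

For the centered, fully labeled samples of Remark 2.1 we have $\kappa\le n$, so the factor $\sqrt\kappa$ is absorbed in the polynomial.

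## 5 Optimality of the Running Time

ETH asserts that 3SAT cannot be solved in subexponential time [8]. We use the gap reduction of Guruswami, Lin, Ren, Sun and Wu [7], in the following form.

> There is an absolute $\gamma_0>0$ such that, under ETH, for every $b$ there is an $m_0$ with this property. No $O(q^b)$-time algorithm distinguishes satisfiable binary constraint problems, with at most $m_0$ constraints and alphabet size $q$, from those in which every assignment violates at least a $\gamma_0$ fraction of the constraints.

A *labeling instance* consists of $m$ sites, permutations $\sigma_1,\dots,\sigma_g$ of the sites, and maps $\pi_{j,v}:[q]\to[q]$. A labeling $(a_v)$ passes test $(j,v)$ if
$$\pi_{j,v}(a_v)=\pi_{j,\sigma_jv}(a_{\sigma_jv}).$$
In the *Yes case* some labeling passes all tests. In the *No case* every labeling fails at least $\gamma m$ tests.

**Lemma 5.1** *There are absolute constants $g$ and $\gamma>0$ such that, under ETH, for every $b$ there is an $m$ for which the two cases cannot be distinguished in time $O(q^b)$.*

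We store each label in an $\ell\times\ell$ matrix at resolution $1/h$. Such a matrix holds of order $\ell^2\log(2h+1)$ bits while using only $\ell$ dimensions, which is the source of the exponent. Pisier's separated families of quantum expanders [14] use the same capacity. Throughout, $h\ge1$ and $\ell$ are integers with
$$\ell-1\text{ prime},\qquad\ell\ge\max(16,2m),\qquad q\le(2h+1)^{\ell^2/4}\le q^5.\tag{3}$$
Put $t=m\ell$ and $s=3g+4$. For $Z\in\mathbb R^{(q+g+1)t\times t}$, write $\bar Z$ for $I_t$ stacked above $Z$. For fixed $m$ and $\kappa$, the constructions below take time $q^{O(1)}$ with an absolute exponent.

**Lemma 5.2** *From a labeling instance one can construct $M_1,\dots,M_s$, of operator norm $O(1)$, with the following properties. In the Yes case, some $Z$ with $Z^TZ=(g+1)I$ satisfies $\bar Z^TM_i\bar Z=0$ for all $i$. In the No case, every $Z$ with $\|Z\|_{op}\le g+2$ has $\sum_i\|\bar Z^TM_i\bar Z\|_F^2\gtrsim h^{-4}t$.*

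The next lemma turns these equations into a problem about one subspace.

**Lemma 5.3** *Let $k=(s+2)t$ and $p=(q+g+2)k$. One can construct symmetric $p\times p$ matrices $K,M$ of operator norm at most one with the following property. The minimum of*
$$e(P)=\|PK-KP\|_F^2+\|PMP\|_F^2$$
*over orthogonal projections of rank $k$ is zero in the Yes case and is $\gtrsim h^{-8}k$ in the No case.*

Now fix $\kappa>1$ and $\omega=1-1/\kappa$. Put $\mu=\lceil4/\omega\rceil$, $\theta=1/\mu$, $G=I+M/10$ and $\Delta=I+K/10$, and define
$$\Sigma=\frac{G+\theta\Delta}{1+\theta},\qquad\Gamma=\frac{\Delta^{-1}(I+\theta\Delta)^2}{16(1+\theta)},\qquad S=G,\qquad\eta Q=\frac{\Delta^{-1}}{16}.\tag{4}$$

**Lemma 5.4** *The instance (4) satisfies Conditions 2.1 and has condition number at most $\kappa$. If $P$ projects onto the span of $B$, then $\theta k/16-J(B)\gtrsim\theta\,e(P)$, and the left side vanishes when $e(P)=0$.*

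**Lemma 5.5** *Given (4) and $\varepsilon>0$, one can construct, in time polynomial in its length and $\log(1/\varepsilon)$, a centered and fully labeled sample together with a regularization weight. With the kernel $\phi(d)=e^{-d^2}$, its degree ratio is at most $\kappa$, it satisfies Conditions 2.1, and its objective is uniformly within $\varepsilon k/2$ of that of (4).*

**Theorem 5.1** *There is an absolute $\varepsilon_0\in(0,1/2]$ such that, under ETH, for every $a\ge1$ there is a $c>0$ with the following property. Fix $\kappa>1$ and put $\omega=1-1/\kappa$. Consider estimating $\max J$ within $\varepsilon k$ on instances that satisfy Conditions 2.1 and have condition number at most $\kappa$. No algorithm does this in time*
$$O\big((\omega/\varepsilon)^{ck^2}N^a\big)$$
*in either of these settings:*

1. *for any one fixed $\varepsilon\le\varepsilon_0\omega$, with $k$ part of the input;*
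2. *for any one of infinitely many fixed values of $k$, with $\varepsilon\le\varepsilon_0\omega$ part of the input.*

*The same holds when the input is a centered, fully labeled sample with the heat kernel and degree ratio at most $\kappa$, together with a weight $\eta$.*

*Proof.* We have $\theta\ge\omega/5$. By Lemmas 5.3 and 5.4, the values of $\max J$ in the two cases differ by at least $4\varepsilon_0\omega h^{-8}k$ for an absolute $\varepsilon_0\le1/2$. An estimate with $\varepsilon\le\varepsilon_0\omega h^{-8}$ therefore distinguishes them, also after applying Lemma 5.5.

The reduction takes time $q^{O(1)}$. Choose $b$ to be a large absolute multiple of $a$, and take $m$ from Lemma 5.1.

In setting 1, put $h=\lfloor(\varepsilon_0\omega/\varepsilon)^{1/8}\rfloor$. For large $q$, Bertrand's postulate gives an $\ell$ satisfying (3).

In setting 2, fix any $\ell$ satisfying the first two conditions of (3), and thus fix $k=(s+2)m\ell$. For large $q$, the least $h$ with $(2h+1)^{\ell^2/4}\ge q$ satisfies (3). Take a rational $\varepsilon$ between one half and one times $\varepsilon_0\omega h^{-8}$.

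In both settings $\omega/\varepsilon\le(2h+1)^{O(1)}$. Hence (3) gives
$$(\omega/\varepsilon)^{ck^2}\le(2h+1)^{O(cm^2\ell^2)}\le q^{O(cm^2)}\le q,$$
if $c$ is a small absolute multiple of $m^{-2}$. The supposed algorithm would distinguish the two cases in time $q^{O(a)}$, contradicting Lemma 5.1. ∎

In particular, at the single accuracy $\varepsilon=\varepsilon_0\omega$, ETH excludes time $2^{o(k^2)}\mathrm{poly}(N)$. The theorem also applies to algorithms that output an $\varepsilon$-optimal $B$, since $J(B)$ can be evaluated with polynomial overhead.

## 6 Proofs of Lemmas

We use one standard random matrix bound twice. A symmetric $\ell\times\ell$ matrix whose upper entries are independent, centered and bounded by one has expected operator norm $O(\sqrt\ell)$ [18, Section 4.4]. We also need a multiplier rule.

**Lemma 6.1** *Let $\mathcal K$ be a compact convex set of symmetric matrices, and let $(z,C)$ minimize*
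$$\|F(z)+\mathcal A(C)-y\|+\alpha|z-\xi|^2+\alpha'\operatorname{tr}C$$
*over $\mathbb R^d\times\mathcal K$. There is a $\lambda$ with $\|\lambda\|_*\le1$ such that $A(\lambda)z+\alpha(z-\xi)=0$ and $C$ minimizes $\operatorname{tr}((A(\lambda)+\alpha'I)C')$ over $C'\in\mathcal K$.*

*Proof.* Substitute $z+v$ for $z$ and drop the terms quadratic in $v$, inside and outside the norm. This gives a convex function $f(v,C')$. It is minimized at $(0,C)$. Otherwise, moving a small fraction $\tau$ toward a better point would gain a multiple of $\tau$, while the dropped terms are $O(\tau^2)$.

Restrict to $|v|\le1$ and write the norm as a maximum over the dual ball. The minimax theorem gives a $\lambda$ for which $(0,C)$ minimizes the resulting affine function. Its coefficient of $v$ must vanish, and its dependence on $C'$ gives the second claim. ∎

**Proof of Lemma 3.1** Write $C=VV^T$, so that $\|V\|_{op}^2\le\varepsilon/r$. While $V$ has more than $r$ columns, choose a unit vector orthogonal to the $r$ vectors $V^TA_jz$. Multiply $V$ on the right by an orthogonal matrix having this vector as its last column. The last column $v$ of $V$ now satisfies $v^TA_jz=0$ for all $j$.

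Add $v$ to $z$ and delete it from $V$. This preserves $F(z)+\mathcal A(VV^T)$ and does not increase $\|V\|_{op}$. At the end $\operatorname{tr}VV^T\le\varepsilon$, so (2) shows that the final $z$ is the required $x$. ∎

**Proof of Lemma 3.2** Let $(z,C)$ minimize
$$\|F(z)+\mathcal A(C)-y\|+2\varepsilon|z|^2+\varepsilon\operatorname{tr}C$$
over $\mathbb R^d\times\mathcal C$. Comparison with $(x_*,0)$ bounds the minimum by $3\varepsilon$. Thus the residual is at most $3\varepsilon$, $|z|^2\le3/2$ and $\operatorname{tr}C\le3$.

Lemma 6.1 gives $\lambda_*$ with $A(\lambda_*)z=-2\varepsilon z$. It also shows that $v^TCv=\varepsilon/r$ for every unit eigenvector $v$ of $A(\lambda_*)$ with eigenvalue below $-\varepsilon$. There are therefore at most $3r/\varepsilon$ such eigenvalues.

Put $\nu=\varepsilon^2/6$ and take $\lambda\in\mathcal N_\nu$ within $\nu$ of $\lambda_*$. By (2) and Weyl's inequality, $A(\lambda)+2\varepsilon I\succeq(\varepsilon/2)I$ on $U_\lambda^\perp$. Also $|(A(\lambda)+2\varepsilon I)z|\le\nu|z|$. So the component of $z$ in $U_\lambda^\perp$ has length at most $2\nu|z|/\varepsilon$. By (2), deleting it changes $F(z)$ by at most $4\nu|z|^2/\varepsilon\le\varepsilon$. ∎

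**Proof of Lemma 3.3** Let $u=\dim U$. If $u\le2r$, list an $\varepsilon$-net of the ball of radius two and use (2). A cubic grid gives such a net with $(O(1)/\varepsilon)^{2r}$ points. Assume now that $u>2r$.

Put $\sigma=c_1\varepsilon^3$ and $\nu=\varepsilon^2\sigma/48$, for a small constant $c_1$. For $\lambda\in\mathcal N_\nu$, let $H_\lambda$ be the compression of $A(\lambda)+\varepsilon I$ to $U$. Let $P_\lambda$ project onto the span of $2r$ eigenvectors of $H_\lambda$ whose eigenvalues are smallest in absolute value. Let $\tau_\lambda$ be the largest of these absolute values.

*Step 1: a vector seen by every $P_\lambda$.* For $\xi\in U$ define
$$\Xi(\xi)=\frac{|\xi|^2}4+\sum_{\lambda\in\mathcal N_\nu}\exp\Big(r-\frac{r|P_\lambda\xi|^2}{\sigma^2}\Big).$$
If $\xi$ is centered Gaussian with covariance $I/u$, then $u|P_\lambda\xi|^2$ is chi-squared with $2r$ degrees of freedom. Hence
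$$\mathbb E\,\Xi\le\frac14+\Big(\frac{c_0}\nu\Big)^r\Big(\frac{e\sigma^2u}{2r}\Big)^r\le\frac14+(72e\,c_0c_1)^r\le\frac12 .$$

Fix the coordinates of $\xi$ one at a time by the method of conditional expectations. Each conditional expectation is a sum of explicit Gaussian integrals. As a function of the next coordinate, it has Lipschitz constant $(2/\varepsilon)^{O(r)}$ on $[-2,2]$, and it is at least one outside this interval. A grid search therefore loses at most $1/(4u)$ per coordinate. We obtain $\xi$ with $\Xi(\xi)<1$, so
$$|\xi|<2,\qquad|P_\lambda\xi|>\sigma\quad\text{for all }\lambda\in\mathcal N_\nu.$$

*Step 2: the list.* For each $\lambda$ with $\tau_\lambda\ge\varepsilon\sigma/8$, list the points
$$w+\varepsilon H_\lambda^{-1}(I-P_\lambda)\xi.\tag{5}$$
Here $w$ runs over an $\varepsilon$-net of the ball of radius six in the range of $P_\lambda$, and the inverse is taken on the complement of that range. There are $(2/\varepsilon)^{O(r)}$ points in all.

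*Step 3: correctness.* Given $z_*$, let $z\in U$ minimize $\|F(z)-F(z_*)\|+\varepsilon|z-\xi|^2$. The minimum is at most $16\varepsilon$, so $\|F(z)-F(z_*)\|\le16\varepsilon$ and $|z|\le6$. Apply Lemma 6.1 in $U$ with $\mathcal K=\{0\}$, and round the multiplier to the net. This gives $\lambda$ with
$$|H_\lambda z-\varepsilon\xi|\le6\nu.$$
Applying $P_\lambda$ yields $\varepsilon\sigma\le6\tau_\lambda+6\nu$, so $\tau_\lambda\ge\varepsilon\sigma/8$. Applying $I-P_\lambda$ shows that $(I-P_\lambda)z$ is within $6\nu/\tau_\lambda\le\varepsilon$ of the second term in (5). Thus some listed point is within $2\varepsilon$ of $z$. By (2), its image is within $28\varepsilon$ of $F(z)$. ∎

**Proof of Lemma 4.1** Assume $\Sigma\preceq S\preceq\kappa\Sigma$. Choose a maximizer $B_*$ with $B_*^T\Sigma B_*=I$ and $B_*^TSB_*=\operatorname{diag}(s_1,\dots,s_k)$, in decreasing order. Guess a decreasing sequence of powers of four with $t_i/4\le s_i\le t_i$. Each $t_i$ has at most $\log_4\kappa+2$ possible values, so there are at most $2^{k+2}\sqrt\kappa$ sequences.

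Put $T=\operatorname{diag}(t_i^{-1/2})$ and
$$F(B)=(Y_1,Y_2,Y_3,Y_4)=(B^T\Sigma B,\ B^T\Gamma B,\ TB^TSBT,\ \eta TB^TQBT).$$
This is a quadratic map with $r=2k(k+1)$. Use the Euclidean norm $|B|^2=(\operatorname{tr}Y_1+\operatorname{tr}Y_3)/(2k)$ on the domain, and $\|Y\|=\sum_i\|Y_i\|_1/(4k)$ on the range. Conditions 2.1 give $\|F(B)\|\le|B|^2$. For the right guess, $|B_*|\le1$.

Under the pairing $\sum_i\operatorname{tr}(\Lambda_iY_i)/(4k)$, the dual norm is $\max_i\|\Lambda_i\|_{op}$. Let $\mathcal N_\nu$ consist of all quadruples of symmetric matrices with Frobenius norms at most $2\sqrt k$ and entries in a grid of spacing about $c_2\nu/\sqrt k$. For small $c_2$, independent unbiased rounding and the random matrix bound show that $\mathcal N_\nu$ is a $\nu$-net of the dual ball. Counting lattice points in a Euclidean ball gives $|\mathcal N_\nu|\le(O(1)/\nu)^r$. Thus Conditions 3.1 hold.

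The four entries of $F(B_*)$ have operator norm at most one, so some $y\in\mathcal N_\varepsilon$ has $\|F(B_*)-y\|\le\varepsilon$. Run the algorithm of Theorem 3.1 for every guess and every such $y$, and perturb the outputs slightly to have rank $k$. One output satisfies $\|F(B)-F(B_*)\|\le52\varepsilon$.

It remains to compare objective values. If $Y\succ0$, $0\preceq Z\preceq Y$ and $Y_*\succeq I/4$, then
$$|\operatorname{tr}Y^{-1}Z-\operatorname{tr}Y_*^{-1}Z_*|\le4\big(\|Y-Y_*\|_1+\|Z-Z_*\|_1\big).\tag{6}$$
Indeed, congruence by $Y_*^{-1/2}$ increases nuclear norms by at most a factor four and reduces the claim to $Y_*=I$. In that case
$$\operatorname{tr}Y^{-1}Z-\operatorname{tr}Z=\operatorname{tr}\big(Y^{-1/2}ZY^{-1/2}(I-Y)\big),$$
which is at most $\|I-Y\|_1$ in absolute value.

Applying (6) to both ratios gives $J(B)\ge J(B_*)-O(\varepsilon k)$. Return the best output, after dividing $\varepsilon$ by a constant at the start. ∎

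**Proof of Lemma 4.2** Change coordinates so that $\Sigma=I$ and $S=I+bE$ with $0\preceq E\preceq I$. Absorb $\eta$ into $Q$, so that $0\preceq Q\preceq2I$. For a rank-$k$ projection $P$ and $0<\tau\le1$, put
$$R_\tau(P)=\operatorname{tr}\big(PEP(I+\tau PEP)^{-1}PQP\big).$$
Then $J=\operatorname{tr}((\Gamma-Q)P)+bR_b(P)$. Direct bounds and the resolvent identity give
$$0\le R_\tau\le2k,\qquad|R_\tau-R_{\tau'}|\le2k|\tau-\tau'|,\qquad|R_\tau(P)-R_\tau(P')|\lesssim\sqrt k\,\|P-P'\|_F.\tag{7}$$

Subtract from $\Gamma-Q$ its $k$-th largest eigenvalue, and call the result $H=H_+-H_-$, with positive and negative parts $H_\pm$. Up to an additive constant, which we drop,
$$J=-f+bR_b,\qquad f(P)=\operatorname{tr}(H_+(I-P))+\operatorname{tr}(H_-P).$$

Put $\delta=\varepsilon/b\in[b,1]$ and $w=b/\delta^2$. Obtain $\tilde H$ by clipping the eigenvalues of $H$ to $[-w,w]$, and define $\tilde f$ from it. Let $V_+$ and $V_-$ be the spectral subspaces of $H$ above $w$ and below $-w$. Call $P$ *saturated* if its range contains $V_+$ and is orthogonal to $V_-$. Then $\tilde f\le f$, with equality for saturated $P$. For $\tilde J=-\tilde f+bR_\delta$, (7) gives
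$$J\le\tilde J+2\varepsilon k\ \text{ everywhere},\qquad J\ge\tilde J-2\varepsilon k\ \text{ for saturated }P.\tag{8}$$

Up to a constant, $\tilde J$ has the form (1). Its denominators are $I$ and $I+\delta E$, and its numerators are $\tilde H+wI+(b/\delta)Q$ and $(b/\delta)Q$. Dividing the numerators by $4w$ gives Conditions 2.1. Lemma 4.1 with accuracy $\delta^3/4$ therefore finds $P$ with $\tilde J(P)\ge\max\tilde J-\varepsilon k$ in the stated time. Since $\min\tilde f=0$, (7) implies $\tilde f(P)\le3bk$.

We now saturate $P$. Let $\Pi$ project onto $V_-^\perp$, and choose a rank-$k$ projection $P_1\preceq\Pi$ whose range contains that of $\Pi P\Pi$. Then $\Pi P\Pi\preceq P_1$. The matrix $\tilde H+wI$ is positive semidefinite and vanishes on $V_-$, so $\tilde f(P_1)\le\tilde f(P)$. Moreover,
$$\|P-P_1\|_F^2=2\operatorname{tr}((I-\Pi)P)\le2\tilde f(P)/w\le6\delta^2k.$$

Repeat this step inside $V_-^\perp$, with $\Pi-P_1$, $-\tilde H$ and $V_+$ in place of $P$, $\tilde H$ and $V_-$. Taking the complement again gives a saturated $P_2$ with $\tilde f(P_2)\le\tilde f(P)$ and $\|P-P_2\|_F\le5\delta\sqrt k$. By (7), $\tilde J(P_2)\ge\tilde J(P)-O(\varepsilon k)$, and (8) finishes the proof. ∎

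**Proof of Lemma 5.1** We use the expander replacement of [12]. Start with a binary instance over $[q_0]$ and put $q=q_0^2$. We may assume that every constraint has a satisfying pair. Create one site for each endpoint of each constraint. The labels at that site enumerate the satisfying pairs, with repetitions. Let $\sigma_1$ exchange the two sites of each constraint, and let $\pi_{1,v}$ return the pair.

On the sites of each variable, let $\sigma_2,\dots,\sigma_g$ form an expander: every set containing at most half of these sites has at least as many outgoing arcs $v\to\sigma_jv$ as elements. An absolute $g$ suffices. For $j\ge2$, let $\pi_{j,v}$ return the value of that variable.

A satisfying assignment passes all tests. Conversely, given a labeling, assign each variable its plurality value. By expansion, the number of sites that disagree with it is at most the number of failed tests with $j\ge2$. A constraint is satisfied if its two sites agree with each other and with the plurality values. So the number of violated constraints is at most the number of failed tests, and we may take $\gamma=\gamma_0/2$. Taking disjoint copies makes the number of sites the same for all instances. ∎

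**Proof of Lemma 5.2** *Step 1: a matrix code.* We construct symmetric $\ell\times\ell$ matrices $T(1),\dots,T(q)$ with
$$\|T(a)\|_{op}\le1,\qquad\|T(a)-T(a')\|_F^2\gtrsim\ell/h^2\quad(a\ne a').\tag{9}$$
Let $\ell'=\ell(\ell+1)/2$. By the random matrix bound, at least half of the $(2h+1)^{\ell'}$ symmetric matrices with entries in $\{-h,\dots,h\}$ have operator norm $O(h\sqrt\ell)$. Select from these greedily, requiring disagreement in more than $\ell'/10$ upper entries. Each selection excludes at most
$$2^{0.47\ell'}(2h+1)^{0.1\ell'}\le(2h+1)^{0.4\ell'}$$
matrices. We obtain at least $\frac12(2h+1)^{0.6\ell'}\ge q$ of them. Dividing by an integer of order $h\sqrt\ell$ gives (9). By (3), the search takes time $q^{O(1)}$.

*Step 2: three matrices that fix the frame.* Regard $t\times t$ matrices as $m\times m$ arrays of $\ell\times\ell$ blocks. Let $\mathcal E$ be the orthogonal projection onto the matrices $\operatorname{diag}(z)\otimes I_\ell$. We construct orthogonal $U_1,U_2,U_3$ that commute with all these matrices and satisfy
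$$\|Y-\mathcal EY\|_F^2\lesssim\sum_{i=1}^3\|U_iY-YU_i\|_F^2\quad\text{for every }Y.\tag{10}$$

Identify $[\ell]$ with the projective line over $\mathbb F_{\ell-1}$. Let $U_1,U_2$ act in every block by the permutations induced by $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. By Selberg's theorem, the Cayley graphs of $SL_2(\mathbb F_{\ell-1})$ with these generators have an absolute spectral gap [11, Section 4.4]. The gap passes to every transitive action.

The group is transitive on equal pairs of points and on distinct pairs. In each block of $Y$, average the diagonal entries and, separately, the off-diagonal entries. The result $Y'$ then satisfies
$$\|Y-Y'\|_F^2\lesssim\sum_{i=1}^2\|U_iY-YU_i\|_F^2.$$

Take a Sylvester–Hadamard matrix whose order lies in $(\ell/2,\ell]$. Choose $m$ distinct nonconstant rows $\chi_v$, pad them to length $\ell$ with $+1$, and put $U_3=\bigoplus_v\operatorname{diag}(\chi_v)$. Each $\chi_v$ has at least $\ell/4$ entries of each sign, and distinct rows differ in at least $\ell/4$ places.

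Consider any averaging class other than the diagonal of a diagonal block. Since $\ell\ge16$, the commutator with $U_3$ multiplies at least a $1/16$ fraction of its entries by $\pm2$. Hence
$$\|Y'-\mathcal EY\|_F\le2\|U_3Y'-Y'U_3\|_F\le2\|U_3Y-YU_3\|_F+4\|Y-Y'\|_F,$$
which proves (10).

*Step 3: the equations.* Split $Z$ into $Z_0\in\mathbb R^{qt\times t}$ and $Z_1,\dots,Z_{g+1}\in\mathbb R^{t\times t}$. Write $Z_{0,a}$, $a\in[q]$, for the $t\times t$ pieces of $Z_0$. Let $\Pi_j$ be the permutation matrix of $\sigma_j$ tensored with $I_\ell$, and put
$$\Phi_j=\bigoplus_{a\in[q]}\bigoplus_vT(\pi_{j,v}(a)).$$
For $i\le3$ and $j\le g$, impose
$$\begin{gathered}Z_0^TZ_0=I,\qquad Z_0^T(I_q\otimes U_i)Z_0=U_i,\\ Z_0^T\Phi_jZ_0=Z_j,\qquad Z_0^T\Phi_j^2Z_0=Z_j^TZ_j,\qquad\Pi_jZ_j=Z_j^T\Pi_j.\end{gathered}\tag{11}$$
These are $s$ equations of the form $\bar Z^TM_i\bar Z=0$ with $\|M_i\|_{op}=O(1)$.

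Given a labeling that passes all tests, take
$$Z_{0,a}=\operatorname{diag}(\mathbf 1_{a_v=a})\otimes I_\ell,\qquad Z_j=\bigoplus_vT(\pi_{j,v}(a_v)),\qquad Z_{g+1}=\Big(gI-\sum_{j=1}^gZ_j^2\Big)^{1/2}.$$
Then (11) holds and $Z^TZ=(g+1)I$.

*Step 4: decoding.* Suppose that $\|Z\|_{op}\le g+2$ and that the total squared error in (11) is at most $\rho t$, where $\rho\le1$. Expand the squares below and substitute (11). Using $|\operatorname{tr}Y|\le\sqrt t\,\|Y\|_F$ for the errors, we get
$$\|(I_q\otimes U_i)Z_0-Z_0U_i\|_F^2\lesssim\sqrt\rho\,t,\qquad\|\Phi_jZ_0-Z_0Z_j\|_F^2\lesssim\sqrt\rho\,t.\tag{12}$$

Let $\hat Z_0$ have pieces $\mathcal EZ_{0,a}=\operatorname{diag}(\beta_{v,a})_v\otimes I_\ell$. Summing (10) over $a$ and using (12) gives $\|Z_0-\hat Z_0\|_F^2\lesssim\sqrt\rho\,t$. By Cauchy–Schwarz, $\sum_a\beta_{v,a}^2\le\|Z_0\|_{op}^2$ for each $v$, so $\hat Z_0$ has bounded operator norm. It follows that $\|\hat Z_0^T\hat Z_0-I\|_F^2\lesssim\sqrt\rho\,t$. Thus $\sum_a\beta_{v,a}^2\ge1/2$ at all but $O(\sqrt\rho\,m)$ sites.

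Let $Z_j^v$ be the diagonal block of $Z_j$ at site $v$, and put
$$d_v(a)=\sum_{j=1}^g\|T(\pi_{j,v}(a))-Z_j^v\|_F^2\lesssim\ell.$$
Replace $Z_0$ by $\hat Z_0$ in the second bound of (12), and keep only the diagonal blocks. This gives $\sum_{v,a}\beta_{v,a}^2d_v(a)\lesssim\sqrt\rho\,t$. If $a_v$ minimizes $d_v$, we conclude that $\sum_vd_v(a_v)\lesssim\sqrt\rho\,t$.

Since $\Phi_j$ is symmetric, (11) gives $\|Z_j-Z_j^T\|_F^2\lesssim\rho t$. Its last equation then gives $\sum_v\|Z_j^v-Z_j^{\sigma_jv}\|_F^2\lesssim\rho t$. Therefore
$$\sum_{j,v}\big\|T(\pi_{j,v}(a_v))-T(\pi_{j,\sigma_jv}(a_{\sigma_jv}))\big\|_F^2\lesssim\sqrt\rho\,m\ell.$$
By (9), this labeling fails $O(h^2\sqrt\rho\,m)$ tests. In the No case this forces $\rho\gtrsim h^{-4}$. ∎

**Proof of Lemma 5.3** Take $s+2$ copies of the space containing the columns of $\bar Z$, indexed by $i=0,\dots,s+1$. Let $K$ equal $i/(s+1)$ on copy $i$. With $\Lambda=\operatorname{diag}((g+1)I_t,-I)$, define blocks
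$$M^{ii}=M^{0i}=M^{i0}=\Lambda\quad(0\le i\le s+1),\qquad M^{i,s+1}=(M^{s+1,i})^T=M_i\quad(1\le i\le s).$$
All other blocks are zero. Divide by an absolute constant to obtain $M$ with $\|M\|_{op}\le1$. In the Yes case, take the range of $\bar Z$ in every copy. The projection onto their sum has rank $k$ and $e(P)=0$.

Conversely, suppose $e(P)\le\rho t$ with $\rho\le1$. The commutator term bounds the total squared norm of the off-diagonal blocks of $P$ by $O(\rho t)$. Since $P^2=P$, each diagonal block $P^{ii}$ satisfies $\operatorname{tr}(P^{ii}-(P^{ii})^2)\lesssim\rho t$.

Round the eigenvalues of $P^{ii}$ to zero or one, and call the resulting projection $P_i$. Both $\|P^{ii}-P_i\|_1$ and $\|P^{ii}-P_i\|_F^2$ are $O(\rho t)$. Writing $k_i=\operatorname{rank}P_i$, we obtain
$$\sum_ik_i\ge(s+2)t-O(\rho t),\qquad\|P_iM^{ij}P_j\|_F^2\lesssim\rho t.\tag{13}$$

Take a matrix whose columns are an orthonormal basis of the range of $P_i$. Let $Y_i$ be its first $t$ rows and $Y_i'$ the remaining rows. The bound for $M^{ii}$ reads
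$$\|(g+2)Y_i^TY_i-I_{k_i}\|_F^2\lesssim\rho t.$$
As $Y_i$ has rank at most $t$, this gives $k_i\le t+O(\rho t)$. With (13), we get $|k_i-t|\lesssim\rho t$ for every $i$. The matrices $Y_i^TY_i$ and $Y_iY_i^T$ have the same nonzero eigenvalues, so also $\|(g+2)Y_iY_i^T-I_t\|_F^2\lesssim\rho t$.

Put $Z^{(i)}=(g+2)Y_i'Y_i^T$, which has operator norm at most $g+2$. Then $\bar Z^{(i)}$ is within squared distance $O(\rho t)$ of the first $t$ columns of $(g+2)P_i$. Hence (13) gives
$$\|(\bar Z^{(i)})^TM^{ij}\bar Z^{(j)}\|_F^2\lesssim\rho t.$$
Taking traces for the blocks $(0,0)$, $(i,i)$ and $(0,i)$ yields $\|Z^{(i)}-Z^{(0)}\|_F^2\lesssim\sqrt\rho\,t$. The blocks $(i,s+1)$ now show that $Z^{(0)}$ satisfies all equations of Lemma 5.2 with squared error $O(\sqrt\rho\,t)$. In the No case, $\rho\gtrsim h^{-8}$. ∎

**Proof of Lemma 5.4** The eigenvalues of $G$, $\Delta$ and $\Sigma$ lie in $[0.9,1.1]$. Since $\theta\le1/5$, we have $\Gamma\preceq I/8$ and $\eta Q\preceq I/8$. The condition number is at most $1+\theta(11/9-9/11)\le\kappa$.

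Let $B$ have orthonormal columns, and write $\Psi_A=B(B^TAB)^{-1}B^T$ for $A\succ0$. Let $\mathcal D$ be the minimum, over $p\times p$ matrices $Y$ with columns in the span of $B$, of
$$\|G^{1/2}(Y-\Psi_G)\Delta^{-1/2}\|_F^2+\theta\,\|\Delta^{1/2}(Y-\Psi_\Delta\Delta)\Delta^{-1/2}\|_F^2.\tag{14}$$
Since $\Psi_AAY=Y$ for such $Y$, expression (14) expands to
$$\operatorname{tr}\big(\Delta^{-1}Y^T(G+\theta\Delta)Y\big)-2\operatorname{tr}\big(\Delta^{-1}Y^T(I+\theta\Delta)\big)+\operatorname{tr}(\Delta^{-1}\Psi_G)+\theta k.$$
The minimum is attained at $Y=\Psi_{G+\theta\Delta}(I+\theta\Delta)$. Thus
$$\mathcal D=\theta k+\operatorname{tr}(\Delta^{-1}\Psi_G)-\operatorname{tr}\big(\Delta^{-1}(I+\theta\Delta)^2\Psi_{G+\theta\Delta}\big)=\theta k-16J(B).$$

Put $\Omega=\Psi_G-\Psi_\Delta\Delta$. From (14), $\mathcal D\gtrsim\theta\|\Omega\|_F^2$, and $\mathcal D=0$ if $\Omega=0$. Finally,
$$\Omega B=-\tfrac1{10}B(B^TGB)^{-1}B^TMB,\qquad\Omega(I-P)=-\tfrac1{10}B(B^T\Delta B)^{-1}B^TK(I-P).$$
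Since $\|PK-KP\|_F^2=2\|PK(I-P)\|_F^2$, the quantities $\|\Omega\|_F^2$ and $e(P)$ agree up to absolute factors. ∎

**Proof of Lemma 5.5** Put $\Sigma_\pm=\Sigma/2\pm\mu(S-\Sigma)/2$. Since $\|S-\Sigma\|_{op}\le\theta/5$, we have $\Sigma_\pm\succeq0.35I\succeq\Gamma$. Also
$$\Sigma_-+\Sigma_+=\Sigma,\qquad(\mu-1)\Sigma_-+(\mu+1)\Sigma_+=\mu S.$$

As cluster centers take the columns of the following three matrices and their negatives:
$$\Big(\frac\Gamma{\mu-1}\Big)^{1/2},\qquad\Big(\frac{\Sigma_--\Gamma}{\mu-1}\Big)^{1/2},\qquad\Big(\frac{\Sigma_+}{\mu+1}\Big)^{1/2}.$$
Place $\mu-1$, $\mu-1$ and $\mu+1$ points at the centers of the three groups, respectively. Each cluster of the first group forms its own slice, and all other points form one further slice. The total scatter is $2\Sigma$ and the between-slice scatter is $2\Gamma$. The scatter weighted by cluster size is $2\mu S$.

Let $\zeta$ be small. Move the centers by at most $\zeta$ to rational points at mutual distance at least $\zeta^2$, and multiply them by $R=\zeta^{-3}$. Next choose $p$ clusters of size $\mu-1$. In the $j$-th, displace one point by $\zeta$ times the $j$-th column of $(\eta Q)^{1/2}$, rounded within $\zeta^2$. Finally, center the sample.

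Weights within clusters are $1-O(\zeta^2)$, and weights between clusters are at most $\exp(-1/(4\zeta^2))$. Write $\hat\Sigma,\hat\Gamma$ for the sample covariances, and recall that $XLX^T=\sum_{i<j}W_{ij}(x_i-x_j)(x_i-x_j)^T$. Up to errors of operator norm $\mathrm{poly}(p,\mu)\,\zeta$,
$$\frac{n\hat\Sigma}{2R^2}=\Sigma,\qquad\frac{n\hat\Gamma}{2R^2}=\Gamma,\qquad\frac{XDX^T}{2\mu R^2}=S,\qquad\frac{XLX^T}{(\mu-2)\zeta^2}=\eta Q.$$

Use the regularization weight $2\mu R^2/((\mu-2)\zeta^2)$. Since $\Sigma,S\succeq0.9I$, a choice $\zeta=\min(\varepsilon,1)/\mathrm{poly}(p,\mu)$ gives the uniform bound on the objective and preserves Conditions 2.1. The degree ratio is within $O(\zeta)$ of $(\mu+1)/(\mu-1)\le1+2\omega/3$, and so is at most $\kappa$. ∎

## 7 Conclusion

Under Conditions 2.1, manifold regularized SIR needs only an eigendecomposition to reach error $\omega k$. Smaller errors $\varepsilon k$ are reachable in time $(2\omega/\varepsilon)^{O(k^2)}\sqrt\kappa\,\mathrm{poly}(N)$. Under ETH, the exponent is optimal up to a constant once $\varepsilon\le\varepsilon_0\omega$, where the constant depends on the degree allowed for the polynomial factor.

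These are worst-case statements about the objective value, and the algorithm is not proposed as a practical substitute for local search. At fixed accuracy, the hard instances have $p$ exponential in $k^2$. Whether the exponent $k^2$ is still needed at fixed accuracy when $p=O(k)$ is not settled here.

**References**

[1] Barvinok, A. (1993) Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 10: 1-13.

[2] Barvinok, A. (1995) Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13: 189-202.

[3] Bhojanapalli, S., Boumal, N., Jain, P., & Netrapalli, P. (2018) Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. In *Conference on Learning Theory*.

[4] Bian, W. & Tao, D. (2009) Manifold regularization for SIR with rate root-n convergence. *Advances in Neural Information Processing Systems 22*.

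[5] Gillis, N. & Glineur, F. (2011) Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32: 1149-1165.

[6] Grigoriev, D. & Pasechnik, D.V. (2005) Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14: 20-52.

[7] Guruswami, V., Lin, B., Ren, X., Sun, Y., & Wu, K. (2024) Parameterized inapproximability hypothesis under exponential time hypothesis. In *ACM Symposium on Theory of Computing*.

[8] Impagliazzo, R., Paturi, R., & Zane, F. (2001) Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63: 512-530.

[9] Lai, Z., Lim, L.-H., & Ye, K. (2024) Grassmannian optimization is NP-hard. arXiv:2406.19377.

[10] Li, K.-C. (1991) Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86: 316-342.

[11] Lubotzky, A. (1994) *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser.

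[12] Papadimitriou, C.H. & Yannakakis, M. (1991) Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43: 425-440.

[13] Pataki, G. (1998) On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23: 339-358.

[14] Pisier, G. (2014) Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.*, 16: 1183-1219.

[15] Razenshteyn, I., Song, Z., & Woodruff, D.P. (2016) Weighted low rank approximations with provable guarantees. In *ACM Symposium on Theory of Computing*.

[16] Shi, Y. & Wu, X. (2012) Epsilon-net method for optimizations over separable states. In *International Colloquium on Automata, Languages and Programming*.

[17] Tang, T., Khoo, Y., Lai, Z., & Lim, L.-H. (2026) Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748.

[18] Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

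[19] Wang, X., Wang, L., & Xia, Y. (2017) An efficient global optimization algorithm for maximizing the sum of two generalized Rayleigh quotients. arXiv:1706.00596.
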